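# Multitask Learning Beyond Halfspaces: A Dichotomy and Tight Tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multitask learning over $\{\pm1\}^d$ when each task applies one of finitely many fixed predicates to variables from a common, unknown set of $k$ features. Every such class is attribute-efficiently learnable. Given unlimited time, it can also be multitask learned from $O(\log k)$ samples per task and $O(k\log d)$ samples in total. We classify how much more data efficient learning requires.

In the distribution-free setting, polynomial time suffices for the optimal total if all the predicates are halfspaces. Any other predicate forces $\Omega(k^2\log d)$ samples. Under the uniform distribution we determine the tradeoff for every class: time $d^{\Theta(t)}$ corresponds to $\Theta(k(k/t)^{\ell-1}\log d)$ samples, where $\ell$ is the leap of the predicates. These lower bounds hold for low-degree algorithms, and we prove matching tolerance bounds for statistical queries to entire tasks. Against arbitrary polynomial-time learners, we prove an essentially tight quadratic bound for two-feature tasks over a larger alphabet from a planted clique hypothesis, and arbitrarily large polynomial gaps for Boolean predicates from local pseudorandom generators.

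## 1 Introduction

Suppose that many learning tasks depend on the same $k$ out of $d$ features. Naming those features takes about $k\log d$ bits, and the tasks can divide this cost among themselves. Statistically, it makes little difference what the tasks do with the features.

Bairaktari, Blanc, Tan, Ullman and Zakynthinou [BBT+22] asked whether efficient algorithms can divide the cost too. Their simultaneous boosting algorithm does so for halfspaces with a margin. They also used secret sharing to build a class that is attribute-efficiently learnable under a particular distribution but is conditionally hard to multitask learn. That class encodes the names of its relevant features in its truth table, and its definition depends on the number of samples per task.

These results leave open what happens for ordinary concept classes, even when each task is the XOR of two features. Later work characterizes the statistical complexity of multitask learning [ABB+24] and proves NP-hardness for restricted forms of output in a related model [DQ24]. Neither says which classes allow the cost of their features to be shared efficiently. We address this question for all classes generated by finitely many predicates.

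### 1.1 Our Results

Fix a set $G$ of predicates $g:\{\pm1\}^r\to\{\pm1\}$, where $r$ is a constant, and let
$$\mathcal C(G)=\{x\mapsto g(x_{j_1},\dots,x_{j_r}) : g\in G,\ j_1,\dots,j_r\in[d]\text{ distinct}\}.$$
There are $n$ tasks with $m$ samples each. Every task is labeled by a member of $\mathcal C(G)$, and together the tasks have at most $k$ relevant features.

Exhaustive search learns one task in polynomial time from $O(\log d)$ samples, under any distribution. So the regime of interest is $m\ll\log d$, and any hardness comes from having many tasks. With unlimited time, $m=O(\log k)$ and $nm=O(k\log d)$ suffice for every $G$.

**A Dichotomy at Halfspaces.** Our first result identifies the classes for which this rate can be reached efficiently.

**Theorem 1 (Informal).** *If every predicate in $G$ is a halfspace, then $\mathcal C(G)$ has a polynomial-time distribution-free multitask learner with $m=O(\log k)$ and $nm=O(k\log d)$. If some predicate is not a halfspace, then low-degree algorithms need $m=\Omega(\log d)$ or $nm=\Omega(k^2\log d)$, even to beat random guessing by a constant.*

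More generally, our algorithm uses $O(k^\ell\log d)$ samples for predicates of threshold degree $\ell$. This is tight whenever $G$ also contains the XOR of $\ell$ bits. The distribution-free exponent is therefore exactly $\ell$ for $\ell$-juntas, depth-$\ell$ decision trees, and width-$\ell$ DNFs on a bounded number of variables.

**The Full Tradeoff under the Uniform Distribution.** Here we determine the exponent for every $G$. It is the *leap* [ABM23], the largest number of new variables that must be introduced at once when the Fourier monomials of a predicate are listed in the best order.

**Theorem 2 (Informal).** *Let $\ell$ be the largest leap in $G$, and let $\ell\le t\le k$. Under the uniform distribution, $\mathcal C(G)$ can be multitask learned in time $d^{O(t)}$ with $m=O(\log k)$ and*
$$nm=O\big(k\,(k/t)^{\ell-1}\log d\big).$$
*Algorithms of degree $O(t\log d)$ need this many samples, up to a constant factor, whenever $m\ll(\log d)/t^{\ell-1}$.*

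Polynomial time thus costs $\Theta(k^\ell\log d)$ samples, and the cost falls to the statistical optimum as $t$ approaches $k$. The two classifications differ. For example, the three-bit multiplexer has leap one but is not a halfspace. It costs $k\log d$ samples under the uniform distribution and $k^2\log d$ in the distribution-free setting.

Both theorems have counterparts for statistical queries, where a query may be any bounded function of a task's whole dataset. With $d^{\Theta(t)}$ queries, the critical tolerance in Theorem 2 is $\Theta((t/k)^\ell)$.

**Hardness for All Polynomial-Time Learners.** The bounds above are unconditional, but concern restricted models of computation. For particular classes, we remove this restriction using established hardness assumptions.

**Theorem 3 (Informal).**

1. *Under the Strongish Planted Clique Hypothesis, tasks that apply a given lookup table to two features require $k^{2-o(1)}$ samples in total for polynomial-time learning, unless each task has $(\log d)^{1-o(1)}$ samples. In the same regime, $k^{2+o(1)}$ samples suffice in polynomial time and $k^{1+o(1)}$ suffice statistically.*
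2. *If Goldreich's generator achieves every polynomial stretch, then for every $c$ there is a Boolean predicate for which polynomial-time multitask learning requires $m=\Omega(\log d)$ or $n>k^c$.*

None of our lower bounds requires the learner to output concepts from the class or to identify the features. We do not determine the distribution-free exponent for every predicate of threshold degree at least three. It lies between two and the threshold degree.

**Relation to Earlier Work.** Leap was introduced by Abbe, Boix-Adserà and Misiakiewicz [ABM23]. Joshi, Misiakiewicz and Srebro [JMS24] showed that learning one junta of leap $\ell$ takes $\Theta(d^\ell)$ statistical queries of constant tolerance. Our learners can afford this search, and any other polynomial amount of work. We show that leap still governs their sample complexity, through the exponent of $k$.

For linear models, sharing the $\log d$ cost is familiar from joint support recovery [KLW11], and the positive half of Theorem 1 sharpens [BBT+22] for tasks of bounded arity. Our boosting rule builds on theirs and on AdaBoost [FS97]. Quadratic gaps are known for single-task problems such as mixed sparse regression [AV23], and searching over subsets of intermediate size is used for sparse PCA in [DKWB19]. We credit the lower-bound tools where they are used.

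## 2 Preliminaries

Write $\mathrm{Rel}(f)$ for the set of variables on which $f$ depends. Let $\chi_T(x)=\prod_{j\in T}x_j$, and let $\hat f(T)=\mathbb E[f\chi_T]$ under the uniform distribution. Throughout, $2\le k\le d$, and constants may depend on $G$ and the accuracy $\varepsilon$.

A *task* is a distribution $D$ over examples $(x,f(x))$ for some concept $f$. We use the model of [BBT+22].

**Definition 4 (Multitask learning).** The learner receives independent datasets $S^{(i)}\sim(D^{(i)})^m$ for $i\in[n]$. The concepts satisfy $\mathrm{Rel}(f^{(i)})\subseteq V$ for an unknown set $V$ of size $k$. The learner has accuracy $(\varepsilon,\delta)$ if, with probability at least $1-\delta$, its hypotheses satisfy
$$\frac1n\sum_{i=1}^n\Pr_{(x,y)\sim D^{(i)}}[h^{(i)}(x)\ne y]\le\varepsilon .$$
A polynomial-time learner must output hypotheses that can be evaluated in polynomial time.

The *threshold degree* of $g$ is the least degree of a real polynomial $P$ with $gP>0$ everywhere on the cube. A *halfspace* is a function of threshold degree at most one. For nonconstant $g$, we use the following form of the leap:
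$$\mathrm{Leap}(g)=\max_{W\subsetneq\mathrm{Rel}(g)}\ \min\{|T\setminus W| : \hat g(T)\ne0,\ T\not\subseteq W\}.$$
Constant functions have leap zero. We assume that $G$ contains a nonconstant function.

**Fact 5 (Occam bound).** *Let $\mathcal H$ be a fixed finite set of $n$-tuples of hypotheses. Except with probability $|\mathcal H|e^{-\varepsilon nm/8}$, every tuple with average training error at most $\varepsilon/2$ has average population error at most $\varepsilon$.*

This is the multiplicative Chernoff bound for $nm$ independent indicators, followed by a union bound.

**Models of computation.** Our first model applies statistical queries [Kea98] to whole tasks.

**Definition 6 (Task queries).** A *population* is a distribution over tasks whose relevant variables lie in a common set of size $k$. A *task query* is a function $\phi$ from $m$-example datasets to $[0,1]$. An oracle of tolerance $\tau$ returns $\mathbb E\,\phi(S)$ up to additive error $\tau$, where $S$ is the dataset of a random task. After making adaptive queries, the learner outputs a rule $F$. Its error is $\Pr[F(S,x)\ne y]$, where $S$ and the fresh example $(x,y)$ come from the same random task.

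Neither $\phi$ nor $F$ needs to be efficiently computable. The model captures methods that alternate arbitrary computation within tasks with bounded averaging across tasks, including simultaneous boosting. One task can change an average over $n$ tasks by $1/n$, so we read tolerance $\tau$ as the accuracy of $1/\tau$ tasks. In particular, a lower bound for tolerance $\tau$ also holds for the oracle $\mathrm{VSTAT}(1/\tau)$ of [FGR+17].

**Definition 7 (Degree).** A real function of the data has *degree* at most $\Delta$ if it is a linear combination of functions that each depend on at most $\Delta$ labeled examples.

This is the samplewise degree of [BBH+21], with no restriction on the dependence within an example. Following [KWB19], degree $t\log d$ is used as a proxy for time $d^{O(t)}$. This interpretation is a heuristic, and our proofs do not use it.

## 3 Efficient multitask learning beyond halfspaces

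All our upper bounds for Boolean predicates are contained in the following theorem.

**Theorem 8.** *Fix $G$, $\ell\ge1$ and $\varepsilon\in(0,1)$. Suppose that one of the following holds.*

- *(a) Every predicate has threshold degree at most $\ell$.*
- *(b) Every predicate has leap at most $\ell$, and every task has uniformly distributed inputs.*

*There is a constant $C$ such that, for all $\ell\le t\le k$, the class $\mathcal C(G)$ is multitask learnable with accuracy $(\varepsilon,\delta)$ in time $d^{O(t)}\mathrm{poly}(n,m)$ whenever*
$$m\ge C\log k,\qquad nm\ge C\big(k(k/t)^{\ell-1}\log d+\log(1/\delta)\big).$$
*For $m\ge C\log k$, it is also learnable to error $\varepsilon$ with $d^{O(t)}$ task queries of tolerance $(t/k)^\ell/C$.*

Taking $t=k$ gives the statistical bound stated in the introduction.

Both cases use the same greedy procedure. Each task keeps a state. A *serving rule* specifies, from the task's state and dataset, whether a set of features *serves* the task and how the state then changes. Each task can be served at most $B$ times. Ties are broken in a fixed order.

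> **Share**$(S^{(1)},\dots,S^{(n)},t,R)$
>
> **Input:** The datasets, a set size $t$, and a number of rounds $R$.
>
> Repeat $R$ times:
> 1. (Choose features.) Find the $t$-element set $A\subseteq[d]$ that serves the most tasks.
> 2. (Update tasks.) Update the state of every task that $A$ serves.
>
> **Output:** For each task, the hypothesis determined by its final state and its dataset.

Call a task *ready* if there is a set $T\subseteq V$ with $|T|\le\ell$ such that every $t$-element superset of $T$ serves it. Put
$$\rho=\binom t\ell\Big/\binom k\ell\ge\Big(\frac t{ek}\Big)^\ell .$$

**Lemma 9.** *Let $\eta\in(0,1)$ and $R=\lfloor B/(\rho\eta)\rfloor+1$. Then some round begins with fewer than $\eta n$ ready tasks.*

*Proof.* A random $t$-element subset of $V$ serves each ready task with probability at least $\rho$. So a round that begins with at least $\eta n$ ready tasks serves at least $\rho\eta n$ tasks. If every round did so, there would be more than $Bn$ updates in total. ∎

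Let $U$ be the union of the chosen sets. For constant $B$ and $\eta$,
$$|U|\le u:=tR=O\big(k(k/t)^{\ell-1}\big).\tag{1}$$
The tasks jointly pay $u\log d$ bits to name $U$. Since each task is updated only $B$ times, its own choices cost just $O(\log u)=O(\log k)$ bits.

### 3.1 Arbitrary distributions

In case (a), there is a constant $\gamma\in(0,1]$ such that each concept $f$ has a polynomial
$$P=\sum_{T\subseteq\mathrm{Rel}(f),\ |T|\le\ell}c_T\chi_T,\qquad \sum_T|c_T|\le1,\qquad fP\ge\gamma .$$
To obtain it, take a sign representation of the predicate, fix its irrelevant variables, and normalize. Under any distribution we have $\mathbb E[fP]\ge\gamma$. Hence one of these monomials satisfies $|\mathbb E[f\chi_T]|\ge\gamma$.

**Serving rule.** Set $B=\lceil2\ln(4/\varepsilon)/\gamma^2\rceil$ and $\eta=\varepsilon/4$. The state of a task is a real function $H$, initially zero. Weight its examples in proportion to $e^{-yH(x)}$.

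A set $A$ serves the task if the task has had fewer than $B$ updates and some signed monomial $\sigma\chi_T$, with $T\subseteq A$ and $|T|\le\ell$, has weighted correlation at least $\gamma$ with the labels. The update is $H\leftarrow H+\gamma\sigma\chi_T$. The final hypothesis is $\mathrm{sign}(H)$.

**Lemma 10.** *In case (a), this rule achieves the sample bounds of Theorem 8.*

*Proof.* An update multiplies the task's loss $\frac1m\sum e^{-yH(x)}$ by at most
$$\cosh\gamma-\gamma\sinh\gamma\le1-\gamma^2/2 .$$
The loss starts at one and bounds the training error. After $B$ updates, the training error is therefore at most $\varepsilon/4$.

Every task with fewer than $B$ updates is ready. By Lemma 9, fewer than $\varepsilon n/4$ such tasks remain at the end. So the average training error is at most $\varepsilon/2$.

The output is described by $U$ and by at most $B$ signed monomials over $U$ for each task. It belongs to a fixed set of size at most
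$$(d+1)^u\big(3(u+1)^\ell\big)^{Bn}.$$
Fact 5 and (1) complete the proof. ∎

### 3.2 The uniform distribution

In case (b), each task discovers its variables a few at a time. When $m\ll\log d$, every task sees many spurious correlations. We will show that no small set of features contains spurious correlations for many tasks at once.

**Serving rule.** Set $B=r$ and $\eta=\varepsilon/2$. Let $c_i(T)$ be the average of $y\chi_T(x)$ over $S^{(i)}$. The state of task $i$ is a set $W_i$, initially empty. A set $A$ serves the task if $|W_i|<r$ and there is a set $T$ with
$$T\subseteq W_i\cup A,\qquad T\not\subseteq W_i,\qquad |T|\le r,\qquad |c_i(T)|\ge2^{-r}.$$
The update is $W_i\leftarrow W_i\cup T$. At the end, round each $c_i(T)$ to the nearest multiple $\tilde c_i(T)$ of $2^{1-r}$, and output the sign of $\sum_{T\subseteq W_i,\,|T|\le r}\tilde c_i(T)\chi_T$.

**Lemma 11.** *In case (b), this rule achieves the sample bounds of Theorem 8. In fact, it recovers all but $\varepsilon n$ of the concepts exactly.*

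*Proof.* For $U'\subseteq[d]$, call task $i$ *accurate on $U'$* if
$$|c_i(T)-\widehat{f^{(i)}}(T)|<2^{-r}\quad\text{for all }T\subseteq U'\cup V\text{ with }|T|\le r.$$
Fix $U'$ of size at most $u$. By Hoeffding's inequality and $m\ge C\log k$, a task is inaccurate with probability at most
$$2(u+k+1)^r\exp(-4^{-r}m/2)\le\exp(-4^{-r-1}m).\tag{2}$$
These events are independent across tasks. So the probability that some $U'$ of size at most $u$ has at least $\varepsilon n/2$ inaccurate tasks is at most
$$(d+1)^u\,2^n\exp(-4^{-r-1}\varepsilon nm/2)\le\delta .$$
Assume this does not happen. Then all but $\varepsilon n/2$ tasks are accurate on the set $U$ that the algorithm eventually chooses.

Consider such a task. The Fourier coefficients of a Boolean function of $r$ bits are multiples of $2^{1-r}$. For $T\subseteq U\cup V$ with $|T|\le r$, we therefore have $|c_i(T)|\ge2^{-r}$ exactly when $\widehat{f^{(i)}}(T)\ne0$. It follows that $W_i\subseteq\mathrm{Rel}(f^{(i)})$ throughout the execution.

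If this inclusion is strict, then $|W_i|<r$. The leap bound gives a nonzero coefficient at some $T$ with $1\le|T\setminus W_i|\le\ell$. Every set containing $T\setminus W_i$ serves the task, so the task is ready.

By Lemma 9, all but $\varepsilon n/2$ of the accurate tasks reach $W_i=\mathrm{Rel}(f^{(i)})$. Their states do not change afterwards, and rounding recovers their Fourier expansions exactly. ∎

### 3.3 Proof of Theorem 8

Lemmas 10 and 11 give the sample bounds. There are $O(k^\ell)$ rounds, and each examines at most $d^t$ sets, which gives the running time.

For task queries, observe that a task's state is determined by its dataset and the sets chosen so far. Whether $A$ serves the task is thus a task query. Use tolerance $\rho\eta/4$ and choose the set with the largest answer. Whenever a random task is ready with probability at least $\eta$, the chosen set serves it with probability at least $\rho\eta/2$. So the conclusion of Lemma 9 holds, with probabilities in place of fractions of tasks, within $2R$ rounds.

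The output rule replays the chosen sets on a new dataset, which is independent of those sets.

- In case (a), apply Fact 5 with $n=1$ and accuracy $\varepsilon/2$. The probability that a task completes its $B$ updates but has population error above $\varepsilon/2$ is at most $\varepsilon/4$. The overall error is at most $\eta+\varepsilon/4+\varepsilon/2=\varepsilon$.
- In case (b), inequality (2), with $2u$ in place of $u$, bounds the probability of inaccuracy by $\varepsilon/2$. The overall error is at most $\eta+\varepsilon/2=\varepsilon$. ∎

## 4 Lower Bounds

The lower bounds in Theorems 1 and 2 come from one property of a predicate.

**Definition 12 (Hiding distribution).** Split the input of $g$ into *public* bits $a$ and *hidden* bits $z_1,\dots,z_p$. A distribution $\mu$ on $(a,z,y)$ with $y=g(a,z)$ is *$\ell$-hiding* if:

1. for every $J\subseteq[p]$ with $|J|<\ell$, the bits $z_j$ for $j\in J$ and the pair $(a,y)$ are mutually independent;
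2. the baseline error $\beta=\min_h\Pr_\mu[h(a)\ne y]$ is positive.

These conditions imply $p\ge\ell$. Otherwise $z$ would be independent of $(a,y)$, so $a$ would determine $y$.

**Lemma 13.**

1. *If $g$ is not a halfspace, then it has a $2$-hiding distribution with $\beta=1/2$.*
2. *If $g$ has leap $\ell\ge1$, then it has an $\ell$-hiding distribution with uniform inputs.*

*Proof.* For the first part, the convex hulls of $g^{-1}(1)$ and $g^{-1}(-1)$ intersect, since otherwise a hyperplane would strictly separate them. So there are distributions on these two sets with the same mean. Take their equal mixture, and make every bit hidden. The label is unbiased, and each individual bit is independent of it.

For the second part, let $W$ attain the maximum in the definition of the leap, and make the bits in $W$ public. Let $T\subseteq W$, and let $J$ be a nonempty set of fewer than $\ell$ hidden bits. Then
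$$\mathbb E[\chi_T(a)\chi_J(z)]=0,\qquad \mathbb E[y\,\chi_T(a)\chi_J(z)]=\hat g(T\cup J)=0 .$$
The functions $\chi_T(a)$ and $y\chi_T(a)$ span all functions of $(a,y)$. Hence any set of fewer than $\ell$ hidden bits is uniform and independent of $(a,y)$. Finally, $\beta>0$ because $g$ has a relevant variable outside $W$. ∎

**The hard tasks.** Fix an $\ell$-hiding distribution $\mu$ for some $g\in G$, and let $\mu_j$ be the law of $z_j$. Through Section 4.2, $c>0$ is a sufficiently small constant depending on $\mu$, the dimension $d$ is sufficiently large, and $2r^2\le k\le d^c$.

Choose a prime $\kappa\in(k/2r,\,k/r]$ and put $N=\lfloor(d-r)/k\rfloor$. Our assumptions give $\kappa>p$ and
$$k/N\le d^{-3/4}.\tag{3}$$
Reserve $r-p$ coordinates for the public bits. Among the others, choose disjoint *blocks* of $N$ coordinates, indexed by $[p]\times\mathbb F_\kappa$.

A *type* is a set of blocks $\{(j,Q(j)):j\in[p]\}$, where $Q$ is a polynomial over $\mathbb F_\kappa$ of degree less than $\ell$. There are $\kappa^\ell$ types, and any $\ell$ blocks lie together in at most one type. Consequently,
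$$\text{any set of }b\text{ blocks meets at most }b^\ell\text{ types in }\ell\text{ or more blocks.}\tag{4}$$

Define a reference distribution $D_0$ on labeled examples as follows. Draw the public bits and the label from the $(a,y)$-marginal of $\mu$. Independently draw each coordinate of each block $(j,\cdot)$ from $\mu_j$. Unused coordinates are independent uniform bits.

Let $w=(w_1,\dots,w_p)$ be a tuple of coordinates, with $w_j$ in some block $(j,\cdot)$. Define $D_w$ in the same way as $D_0$, except that the public bits, the bits $x_w$ and the label are drawn jointly from $\mu$. Then $D_w$ is a task labeled by a member of $\mathcal C(G)$. If $\mu$ has uniform inputs, so does $D_w$.

A *secret* $v$ selects one coordinate from each block, uniformly and independently. For a type $e$, let $w(v,e)$ be the tuple selected from its blocks. The tasks $D_{w(v,e)}$ together use at most $r-p+p\kappa\le k$ features.

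Under $D_0$, every predictor has error at least $\beta$. We will show that these tasks are hard to distinguish from $D_0$. Let $\lambda_w$ be the density of $D_w$ with respect to $D_0$. All inner products below are taken under $D_0$ or its powers.

**Lemma 14.** *There is a constant $\Lambda$, depending only on $\mu$, such that $1\le\langle\lambda_w,\lambda_{w'}\rangle\le\Lambda$ for all $w,w'$. If $w$ and $w'$ share fewer than $\ell$ coordinates, then $\langle\lambda_w,\lambda_{w'}\rangle=1$.*

*Proof.* The density $\lambda_w$ is the function
$$\lambda(a,z,y)=\frac{\mu(a,z,y)}{\mu(a,y)\prod_j\mu_j(z_j)}$$
evaluated at $z=x_w$. Let $J=\{j:w_j=w'_j\}$. The unshared coordinates are independent under $D_0$, so integrating them out gives
$$\langle\lambda_w,\lambda_{w'}\rangle=\big\|\mathbb E[\lambda\mid a,y,z_J]\big\|^2 .$$
By Jensen's inequality, this lies between $1$ and $\Lambda:=\|\lambda\|^2$. The conditional expectation equals
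$$\frac{\mu(a,z_J,y)}{\mu(a,y)\prod_{j\in J}\mu_j(z_j)},$$
which is $1$ when $|J|<\ell$. ∎

### 4.1 Task queries

Let $\mathcal P_v$ be the population that chooses a uniformly random type $e$ and returns the task $D_{w(v,e)}$.

**Theorem 15.** *Let $m\le c\log d$, let $1\le t\le k$, and put $\tau=2(2rt/k)^\ell$. There is an oracle of tolerance $\tau$ for $\mathcal P_v$ against which every learner making at most $d^{t/4}$ task queries has error at least $\beta-\tau$, except with probability $2d^{-t/4}$ over $v$ and the learner's coins.*

The learner can enumerate all $r$-tuples, so some of its queries will certainly involve a correct one. The proof shows that no query is sensitive to the correct tuples of many types at once.

*Proof.* Fix a $[0,1]$-valued function $\phi$ of $m+1$ examples. This covers both task queries and the error of an output rule. Put $\psi_w=\lambda_w^{\otimes(m+1)}-1$, so that
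$$\mathbb E_{D_w^{m+1}}\phi-\mathbb E_{D_0^{m+1}}\phi=\langle\psi_w,\phi\rangle .$$
By Lemma 14, $\|\psi_w\|^2\le\Lambda^{m+1}$, and $\psi_w\perp\psi_{w'}$ when the two tuples share fewer than $\ell$ coordinates.

Call $w$ *heavy* if $|\langle\psi_w,\phi\rangle|>k^{-\ell}$. Take a maximal family of heavy tuples in which every two share fewer than $\ell$ coordinates. As in the usual statistical query argument [BFJ+94], Bessel's inequality bounds its size by $k^{2\ell}\Lambda^{m+1}$. Let $U_\phi$ be the set of coordinates occurring in this family. For small enough $c$,
$$|U_\phi|\le rk^{2\ell}\Lambda^{m+1}\le d^{1/4}.$$
By maximality, every heavy tuple has at least $\ell$ coordinates in $U_\phi$.

The events that the selected coordinate of a block lies in $U_\phi$ are independent across blocks. Their probabilities sum to $|U_\phi|/N$. By (3), the probability that at least $t$ of them occur is at most
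$$(|U_\phi|/N)^t\le d^{-t/2}.$$
If fewer than $t$ occur, then (4) shows that $w(v,e)$ is heavy for at most $t^\ell$ types. In that case,
$$\Big|\mathbb E_e\,\mathbb E_{D_{w(v,e)}^{m+1}}\phi-\mathbb E_{D_0^{m+1}}\phi\Big|\le k^{-\ell}+(t/\kappa)^\ell\le\tau .\tag{5}$$

The oracle returns the expectation under $D_0$ whenever that answer is legal, and the true expectation otherwise. Fix the learner's coins and consider its execution on the $D_0$ answers. This determines at most $d^{t/4}$ queries and an output rule, all independent of $v$.

Except with probability $2d^{-t/4}$, inequality (5) holds for all these queries and for the error indicator of the rule. The real execution then outputs the same rule. Its error is at least $\beta$ under $D_0$, and hence at least $\beta-\tau$ under $\mathcal P_v$. ∎

Together with Theorem 8, this determines the critical tolerance up to a constant factor.

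### 4.2 Low-degree algorithms

Assign the $n$ tasks to types as evenly as possible. The learner may know this assignment. Let $\mathbb P$ be the law of all $nm$ examples when the secret is random, and let $\mathbb P_0=D_0^{nm}$.

**Theorem 16.** *Let $1\le t\le k$, and suppose that*
$$t^{\ell-1}\Big(m+\frac{nm}{k^\ell}\Big)\le c\log d,\qquad(\ell-1)\Delta\le c\,t\log d .$$
*Then every function $F$ of degree at most $\Delta$ satisfies*
$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb P_0}F|\le2d^{-1/4}\sqrt{\mathrm{Var}_{\mathbb P_0}F}.$$

*Proof.* We bound the low-degree part of the likelihood ratio, following the method described in [KWB19]. Denote the examples by $\xi_s$ for $s\in[nm]$, and let $e_s$ be the type of example $s$. Then
$$\frac{d\mathbb P}{d\mathbb P_0}=\sum_{I\subseteq[nm]}L_I,\qquad L_I=\mathbb E_v\prod_{s\in I}\big(\lambda_{w(v,e_s)}(\xi_s)-1\big).$$
Integrating $L_I$ over any one example in $I$ gives zero. So the $L_I$ are mutually orthogonal, and $F\perp L_I$ whenever $|I|>\Delta$. By Cauchy–Schwarz, it suffices to prove
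$$\sum_{1\le|I|\le\Delta}\|L_I\|^2\le2d^{-1/2}.$$

For independent secrets $v,v'$, put $q_s=\langle\lambda_{w(v,e_s)},\lambda_{w(v',e_s)}\rangle-1$. By Lemma 14, $0\le q_s\le\Lambda$. The sum above equals $\mathbb E_{v,v'}Z$, where
$$Z=\sum_{1\le|I|\le\Delta}\ \prod_{s\in I}q_s .$$

Suppose that $v$ and $v'$ agree in exactly $b$ blocks. If $b=0$, then $Z=0$, so assume $b\ge1$. The number of examples of any one type is at most
$$M:=m\lceil n/\kappa^\ell\rceil\le m+(2r)^\ell nm/k^\ell .$$
By Lemma 14 and (4), at most $Mb^\ell$ of the $q_s$ are nonzero. For every $\theta\in(0,1]$,
$$Z\le\theta^{-\Delta}\prod_s(1+\theta q_s)\le\exp\big(\Delta\ln(1/\theta)+\theta\Lambda Mb^\ell\big).$$
Choose $\theta=\min\{1,(t/b)^{\ell-1}\}$. Then $\ln(1/\theta)\le(\ell-1)b/t$ and $\theta b^\ell\le t^{\ell-1}b$. For small enough $c$, the hypotheses give
$$Z\le\exp\Big(b\Big[\frac{(\ell-1)\Delta}{t}+\Lambda Mt^{\ell-1}\Big]\Big)\le d^{b/4}.$$
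By (3), the probability of exactly $b$ agreements is at most $(k/N)^b\le d^{-3b/4}$. Therefore
$$\mathbb E Z\le\sum_{b\ge1}d^{-b/2}\le2d^{-1/2}.\qquad∎$$

**Consequences for learning.** Apply the theorem with $m+1$ examples per task. Train on the first $m$, and let $F$ be the average error on the held-out examples, averaged also over the learner's coins. Then $F\in[0,1]$ and $\mathbb E_{\mathbb P_0}F\ge\beta$. A learner with accuracy $(\varepsilon,\delta)$ has $\mathbb E_{\mathbb P}F\le\varepsilon+\delta$. So every learner with $\varepsilon+\delta<\beta$ distinguishes $\mathbb P$ from $\mathbb P_0$ with constant advantage.

Now suppose that the learner's expected prediction, for each task and test point, has degree at most $\Delta-1$ in the training data. Then $F$ has degree at most $\Delta$, and the learner's expected error is at least $\beta-2d^{-1/4}$. With Lemma 13, this gives the lower bounds in Theorems 1 and 2.

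When $\ell=1$, the theorem places no restriction on the degree. Every nonconstant predicate has a $1$-hiding distribution, since an $\ell$-hiding distribution is also $1$-hiding. Thus even computationally unbounded learners need $m=\Omega(\log d)$ or $nm=\Omega(k\log d)$ for sufficiently small constant error. This confirms that $k\log d$ is the statistical optimum.

### 4.3 Arbitrary polynomial-time learners

In this subsection, learners are distribution-free, have accuracy $(1/20,1/20)$, and compute $n$ and $m$ from $d$ and $k$. If a reduction supplies data that is not realizable, we stop the learner at its time bound and replace invalid outputs by constant hypotheses.

**Tasks with two features.** For a finite alphabet $\Sigma$ and a table $g:\Sigma^2\to\{\pm1\}$, consider the concepts $x\mapsto g(x_j,x_{j'})$ on $\Sigma^d$. A *table learner* receives $g$ as part of its input and must work for every table.

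Share gives such a learner. Take $\ell=2$, $B=1$ and $\eta=\varepsilon/2$. Let $A$ serve a previously unserved task if some ordered pair in $A$ fits its dataset, and let the task adopt that pair. Lemma 9 bounds the average training error by $\varepsilon/2$, and there are at most $(d+1)^u(u^2+1)^n$ possible outputs. By Fact 5, $m=O(\log k)$ suffices, with $nm=O(k^2\log d)$ for $t=2$ and $nm=O(k\log d)$ for $t=k$.

The following hypothesis is due to Manurangsi, Rubinstein and Schramm [MRS21].

**Assumption 17 (Strongish Planted Clique).** For some $\alpha\in(0,1/2)$, no algorithm running in time $\nu^{o(\log\nu)}$ accepts $\mathcal G(\nu,1/2)$ with probability at most $1/3$ while accepting $\mathcal G(\nu,1/2)$ with a random planted $\lceil\nu^\alpha\rceil$-clique with probability at least $2/3$.

**Theorem 18.** *Suppose Assumption 17 holds, and fix $\zeta\in(0,1/3)$. No table learner running in time $\mathrm{poly}(d,|\Sigma|)$ has*
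$$m\le(\log d)^{1-\zeta}\quad\text{and}\quad nm\le k^2(\log d)^{1-\zeta}$$
*for all large $d$ and all $k$ with $(\log d)^{1/2}\le\log k\le(\log d)^{2/3}$.*

In this range, the choice $t=k$ meets both sample bounds, so the obstruction is computational. The proof indexes features by tuples of vertices, as in the graph products of [MRS21]. Masking values with a planted graph is an idea used in [ABI+23].

*Proof.* Suppose such a learner exists. We are given a graph on $\nu$ vertices. Let $E$ be its adjacency matrix, with $+1$ for edges and $-1$ for non-edges. Set
$$k=\lfloor\nu^{\alpha/2}\rfloor,\qquad s=\lceil(\log\nu)^{1-\zeta}\rceil .$$
Fix disjoint vertex sets $P_{i,a}$ of size $\lfloor\nu/(ks)\rfloor$, for $i\in[k]$ and $a\in[s]$.

*The table.* Take $\Sigma=[\nu]$. For $i<j$ and $a,b\in[s]$, draw independent uniform signs $\sigma_{ijab}$. Define
$$g(\omega,\omega')=\sigma_{ijab}\,E(\omega,\omega')\qquad(\omega\in P_{i,a},\ \omega'\in P_{j,b},\ i<j),$$
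and set all other entries to $1$.

*The features.* There is one feature $(i,v)$ for each $i\in[k]$ and each $v\in\prod_{a\in[s]}P_{i,a}$. Thus $\log d=\Theta((\log\nu)^{2-\zeta})$. For large $\nu$, this puts $k$ in the stated range. It also gives $(\log d)^{1-\zeta}=o(s^2)$.

*The tasks.* For each $i<j$, define a task as follows. Choose $(a,b)\in[s]^2$ uniformly. Give each feature $(i,v)$ the value $v_a$, each feature $(j,v)$ the value $v_b$, and all other features a fixed value. The label is $\sigma_{ijab}$.

Spread the $n$ tasks evenly over the pairs $i<j$. The number of examples drawn for any one pair is at most
$$m+nm\Big/\binom k2=o(s^2).$$
Run the learner, compute its average population error exactly, and accept if this is at most $1/20$. The total time is $d^{O(1)}=\nu^{O(s)}=\nu^{o(\log\nu)}$.

*Planted case.* The clique meets every $P_{i,a}$, except with probability at most $ks\exp(-\nu^\alpha/(2ks))=o(1)$. For each $i$, choose a tuple $v^{(i)}\in\prod_aP_{i,a}$ of clique vertices. Then
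$$g(v^{(i)}_a,v^{(j)}_b)=\sigma_{ijab}.$$
Every task is therefore realized by two of the $k$ features $(i,v^{(i)})$. We accept with probability at least $19/20-o(1)$.

*Null case.* The entries of $E$ used in the table are independent uniform signs, so $g$ is independent of $\sigma$. Conditioned on everything the learner sees, each task has $(1-o(1))s^2$ unseen labels that are independent and uniform. By Hoeffding's inequality, each task has error at least $2/5$ with probability $1-o(1)$. By Markov's inequality, at least half of the tasks do so with probability $1-o(1)$. We accept with probability $o(1)$.

This contradicts Assumption 17. ∎

**Boolean predicates with arbitrarily large gaps.** Finally, we use the assumption on Goldreich's generator stated by Daniely and Vardi [DV21].

**Assumption 19 (Local generators).** For every constant $c>1$, there are a constant $r$ and a predicate $g:\{\pm1\}^r\to\{\pm1\}$ with the following property. Draw $\lfloor k^c\rfloor$ independent uniform ordered tuples $e_i$ of $r$ distinct elements of $[k]$. Given these tuples, no polynomial-time algorithm distinguishes $(g(\sigma_{e_i}))_i$, for a uniform seed $\sigma\in\{\pm1\}^k$, from uniform bits with advantage greater than $1/3$.

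**Theorem 20.** *Suppose Assumption 19 holds. For every $c>1$ there is a Boolean predicate $g$ such that, for every fixed integer $q\ge2$ and $d=k^q$, no polynomial-time learner for $\mathcal C(\{g\})$ has $n\le k^c$ and $m\le(\log d)/100$ for all large $k$.*

For large $q$, the bound on $m$ exceeds the $O(\log k)$ samples per task that suffice statistically.

*Proof.* Take $g$ from the assumption, and suppose such a learner exists. Put $b=\lfloor\log_2(d/k)\rfloor$, so that $m/b\le3/100$ for large $k$. Index $k2^b$ of the features by pairs $(j,v)\in[k]\times\{\pm1\}^b$. For $a\in[b]$, let $x^{(a)}$ be the point whose feature $(j,v)$ equals $v_a$ and whose remaining features equal $1$. Every task has inputs uniform on these $b$ points.

Given challenge tuples $e_i$ and bits $y_i$, keep the first $n$. Choose $a^*\in[b]$ uniformly, and draw independent seeds $\sigma^{(a)}$ for all $a\ne a^*$. In task $i$, label $x^{(a^*)}$ by $y_i$ and every other $x^{(a)}$ by $g(\sigma^{(a)}_{e_i})$. Run the learner, choose $i$ uniformly, and accept if $h^{(i)}(x^{(a^*)})=y_i$.

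Suppose the challenge is pseudorandom, and call its seed $\sigma^{(a^*)}$. Every task then applies $g$ to $r$ of the $k$ features
$$\big(j,(\sigma^{(1)}_j,\dots,\sigma^{(b)}_j)\big),\qquad j\in[k].$$
All $b$ seeds are independent and uniform, so $a^*$ is independent of the tasks and of the learner's output. We accept with probability at least $9/10$.

Suppose instead that the challenge is uniform. The learner sees $y_i$ with probability at most $m/b$, and otherwise its output is independent of $y_i$. We accept with probability at most $1/2+3/100$.

The advantage exceeds $1/3$, contradicting Assumption 19. ∎
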